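# How Good Is the Best Task Schedule? A Threshold and a Limit Law for the Reachable Parameter Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learning task scheduler chooses $B$ of $N$ candidate tasks in each iteration. The BASS framework of Qi et al. measures its regret against the best parameter that any schedule could have reached. We determine how good this comparator is when the learning rate is fixed and the number of iterations $K$ grows. Let $M=\binom NB$, let $p$ be the number of parameters, and let $\chi$ be the rate at which training with uniform sampling contracts volume. To first order, $\chi$ is the learning rate times the average Hessian trace. For smooth, possibly non-convex losses with non-degenerate task noise, we prove that the number of reachable parameters in a window of width $M^{-K/p}$ is asymptotically Poisson with a random intensity. This intensity is non-trivial if and only if $\log M>\chi$. Where it is positive at a minimizer, the excess loss of the best schedule has exact order $M^{-2K/p}$, with an explicit limit law. Every online scheduler, in contrast, keeps a noise floor.

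## 1 Introduction

Gradient-based meta-learning [2] usually trains on uniformly sampled tasks. Task schedulers such as ATS [3] and BASS [1] instead inspect a pool of candidates and select a batch from it. To analyze BASS, Qi et al. [1] introduce the *reachable parameter space*, which consists of the outputs of all schedules on the observed pools. They define regret against its best element, and they bound this regret for wide networks whose learning rate shrinks with the horizon.

The quality of that best element is left open. There are $M^K$ schedules, so counting suggests that one of them lands within distance $M^{-K/p}$ of the optimum. However, gradient descent forgets its early choices, and its last steps are noisy. The reachable space could therefore collapse onto a thin set that misses the optimum. We show that a single number decides whether the counting prediction holds. Our contributions are as follows:

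- **[Exact Threshold]** The counting prediction holds with positive probability exactly when $\log M>\chi$. It fails at equality. We assume no convexity, and an update may expand some directions.
- **[Limit Law]** We prove Poisson statistics for the reachable space at its finest scale and obtain the limit distribution of the comparator's loss. Above the threshold there are only two outcomes: excess loss of order $M^{-2K/p}$, or a positive floor. The floor has probability exponentially small in $N$.
- **[Regret]** Above the threshold, no online scheduler has vanishing regret at a fixed learning rate.

## 2 Related Works

We review earlier work on data scheduling and on the two probabilistic questions behind our results.

**Scheduling and Teaching.** Iterative machine teaching studies greedy [4] and optimal [5] example sequences. Recent work optimizes online selection schedules in a high-dimensional limit [6] and computes the one-step gain of top-$B$ selection [7]. The closest optimization result is that of Rajput, Lee and Papailiopoulos [8]. They show that well-chosen permutations of a fixed data set give exponential convergence for one-dimensional strongly convex problems. We are not aware of an earlier threshold or limit law for the best schedule on random pools.

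**Random Sums.** The local statistics of signed sums of independent variables are Poisson [9, 10], and the optimal order of discrepancy is known for Gaussian vectors [11]. Those models are linear and do not forget, so they have no contraction threshold. We follow their use of factorial moments, but their linear-independence arguments do not apply to compositions of nonlinear maps. Lemma C.2 replaces these arguments.

**Random Iterated Function Systems.** Camuto et al. [12] view stochastic gradient descent as an iterated function system. Comparisons between entropy and contraction give absolute continuity for randomly perturbed systems on the line [13] and for randomly perturbed self-affine systems [14]. Recent work obtains continuous densities on the line [15, 16]. Our maps are nonlinear and need not contract, and all branches share the same $N$ tasks at each level. We also describe the finite reachable set at the scale of its individual points. Our proof borrows the splitting of pairs at their first disagreement from [13, 14], and the martingale and size-biasing viewpoint from branching processes [17, 18]. The threshold is analogous to the data-rate theorem in control [19].

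## 3 Problem Definition and Learning Objective

Fix $1\le B<N$ and a learning rate $\eta>0$. Let $\mathcal S$ be the family of $B$-subsets of $[N]$, so that $|\mathcal S|=M$. A task, together with its support and query sets, determines a meta-gradient field

$$g(\theta)=v(\theta)+\xi,\qquad \theta\in\mathbb R^p .$$

This field includes the inner-loop adaptation. We call $\xi$ the *noise* of the task, and it may depend on $v$. Pool $k$ contains $N$ tasks $g_{k,1},\dots,g_{k,N}$, and all tasks are i.i.d.

**Meta-training Process.** Choosing the batch $S$ from pool $k$ applies the map

$$F_{k,S}(\theta)=\theta-\frac\eta B\sum_{i\in S}g_{k,i}(\theta),\qquad J_{k,S}=\det DF_{k,S}.$$

We number the pools **backward in time**, so that pool 1 is used last. This does not change the distribution for any fixed $K$, and it places all horizons on one probability space. Let $\mathcal F_n$ be the $\sigma$-field generated by pools $1,\dots,n$. For a schedule $\sigma=(S_1,\dots,S_n)$, put

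$$F_\sigma=F_{1,S_1}\circ\cdots\circ F_{n,S_n},\qquad J_\sigma=\det DF_\sigma .$$

Starting from a fixed $\theta_0$, the reachable parameter space is

$$\mathcal W_K=\{F_\sigma(\theta_0):\sigma\in\mathcal S^K\}.$$

An independent random initialization is covered by conditioning on it.

**Learning Objective.** Let $\mathcal L$ be the generalization loss and $\mathcal L^*$ its minimum. It need not equal the training objective. The comparator's excess loss, and the regret [1, Eq. 5] of a scheduler with output $\Theta^{(K)}$, are

$$\Delta_K=\min_{\mathcal W_K}\mathcal L-\mathcal L^*,\qquad R(K)=\mathcal L(\Theta^{(K)})-\min_{\mathcal W_K}\mathcal L .$$

## 4 Proposed Framework: The Reachability Martingale

Training with uniform sampling is a Markov chain. Under Assumption 5.1 below, it has a unique stationary density $\pi$, which is bounded, continuous and positive (Lemma C.3). Define

$$\chi=-\mathbb E\int\log J_{1,S}(z)\,\pi(z)\,dz,\qquad \Gamma=\log M-\chi. \tag{1}$$

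The number $\chi$ depends on neither $S$ nor $N$.

**Remark 1** (Hessian Trace). *If $Dv$ is symmetric and $H$ is the batch Hessian at a stationary parameter, then*

$$\eta\,\mathbb E\operatorname{tr}H\le\chi\le\eta\,\mathbb E\operatorname{tr}H+\eta^2\,\mathbb E\|H\|_F^2 .$$

*This follows from $x\le-\log(1-x)\le x+x^2$ for $|x|\le1/5$. The threshold can therefore be estimated along an ordinary training run.*

Now freeze the pools and average only over batch choices. On densities, this gives the operators

$$L_k\psi(x)=\frac1M\sum_{S\in\mathcal S}\frac{\psi(F_{k,S}^{-1}x)}{J_{k,S}(F_{k,S}^{-1}x)},\qquad P_n=L_1\cdots L_n .$$

They preserve integrals and do not increase $L^1$ norms. Stationarity gives $\mathbb EL_k\pi(x)=\pi(x)$. Hence, for each $x$,

$$f_n(x)=P_n\pi(x)=\sum_{\sigma\in\mathcal S^n}\frac{\pi(F_\sigma^{-1}x)}{M^nJ_\sigma(F_\sigma^{-1}x)} \tag{2}$$

is a nonnegative martingale. Let $f(x)$ be its almost sure limit. Writing $f^{(n)}$ for the same function built from pools $n+1,n+2,\dots$, we have $f(x)=P_nf^{(n)}(x)$ almost surely for each $x$.

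## 5 Theoretical Analysis

**Assumption 5.1** (Regular Tasks). *There are constants $\beta<1/5$, $\kappa<1$ and $\bar q<\infty$ such that, almost surely:*

1. *$v$ is $C^1$, and $\eta\|Dv(\theta)\|\le\beta$ for all $\theta$.*
2. *$|\theta-\eta g(\theta)|\le\kappa|\theta|+G$ for all $\theta$, where $G$ depends on the task and $\mathbb EG<\infty$.*
3. *Given $v$, the noise $\xi$ has a continuous density $q_v$ with $0<q_v\le\bar q$.*

We make this assumption throughout and discuss it in Appendix A. It implies that each $F_{k,S}$ is a $C^1$ diffeomorphism with $(1-\beta)^p\le J_{k,S}\le(1+\beta)^p$.

**Theorem 5.2** (Limit Law). *Fix distinct points $\theta_1,\dots,\theta_d$ and bounded Borel sets $A_1,\dots,A_d$. Put*

$$T_K=\bigcup_{i=1}^d\big(\theta_i+M^{-K/p}A_i\big),\qquad \lambda=\sum_{i=1}^df(\theta_i)\operatorname{vol}(A_i).$$

*Let $X_K$ be the number of $\sigma\in\mathcal S^K$ with $F_\sigma(\theta_0)\in T_K$. For every event $E$ determined by the pools and every integer $j\ge0$,*

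$$\mathbb P(E,\ X_K=j)\longrightarrow\mathbb E\Big[\mathbf 1_E\,e^{-\lambda}\frac{\lambda^j}{j!}\Big].$$

**Theorem 5.3** (Threshold). *For every $\theta\in\mathbb R^p$ the following hold.*

1. *If $\Gamma>0$, then $\mathbb Ef(\theta)=\pi(\theta)>0$. Almost surely, $f(\theta)=0$ if and only if $\liminf_K\operatorname{dist}(\theta,\mathcal W_K)>0$.*
2. *If $\Gamma\le0$, then $f(\theta)=0$ almost surely, and $M^{K/p}\operatorname{dist}(\theta,\mathcal W_K)\to\infty$ in probability.*
3. *If $MJ_{1,S}\le1$ everywhere almost surely, then $\liminf_K\operatorname{dist}(\theta,\mathcal W_K)>0$ almost surely.*
4. *If $N_0>B$ and $\binom{N_0}B>e^\chi$, there is $c<1$ such that $\mathbb P(f(\theta)=0)\le c^{\lfloor N/N_0\rfloor}$ for all $N\ge N_0$.*

**Corollary 5.4** (Comparator and Regret). *Suppose that $\mathcal L$ is $C^2$ and has finitely many global minimizers $\theta_1,\dots,\theta_d$, each with positive definite Hessian. Suppose also that $\mathcal L-\mathcal L^*$ is bounded away from zero outside every neighborhood of the set of minimizers. With $\omega_p$ the volume of the unit ball, put*

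$$\Xi=2^{p/2}\omega_p\sum_{i=1}^d\frac{f(\theta_i)}{\sqrt{\det\nabla^2\mathcal L(\theta_i)}} .$$

*Then for every $t>0$,*

$$\mathbb P\big(M^{2K/p}\Delta_K>t\big)\longrightarrow\mathbb E\exp\big(-\Xi\,t^{p/2}\big), \tag{3}$$

*and $\mathbb P(\Xi>0)>0$ if and only if $\Gamma>0$. In that case every online scheduler satisfies $\liminf_K\mathbb ER(K)>0$.*

Here *online* means that each batch is chosen without access to pools that arrive later. This includes BASS, even with exact rewards. The corollary does not conflict with [1, Theorem 5.2], where the learning rate decreases with $K$.

The proofs are in Appendix C. Note that the exponent $2\log M/p$ does not involve the curvature. Contraction decides whether this exponent is attained, but above the threshold it does not reduce it.

## 6 Case Study: MAML on Quadratic Tasks

Consider task losses $\frac12(\theta-w)^\top Q(\theta-w)$, with a common $Q\succ0$ and a non-degenerate Gaussian $w$. After $s$ inner steps of size $\eta_1<1/\|Q\|$, the meta-gradient is

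$$g(\theta)=H(\theta-w),\qquad H=Q(I-\eta_1Q)^{2s}.$$

Assumption 5.1 holds when $\eta\|H\|<1/5$. Since the Jacobian is constant, Theorem 5.3 covers every case:

| Condition | Excess loss of the best schedule |
|---|---|
| $M\det(I-\eta H)\le1$ | A positive floor, almost surely |
| $M\det(I-\eta H)>1$ | Order $M^{-2K/p}$ with positive probability, and a floor otherwise |

The attainable exponent thus jumps from $0$ to $2\log M/p$. The location of the jump does not depend on the noise level. Additional inner steps shrink $H$, so enough inner-loop adaptation always puts the problem above the threshold.

For the values $N=10$, $B=2$ and $\eta=10^{-3}$ used in [1], we have $M=45$. When $\eta\|H\|$ is small, the transition in this model is near $\operatorname{tr}H=3.8\times10^3$.

## 7 Conclusion

A schedule supplies $\log\binom NB$ nats of choice per iteration, while training contracts volume at rate $\chi$. The best schedule can attain the counting limit exactly when the first quantity exceeds the second, and its loss then follows the law (3). At a fixed learning rate, the comparator can therefore remove noise that no online scheduler can remove.

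## A Appendix: Discussion of Assumption 5.1

Take any $C^2$ meta-losses with uniformly bounded gradients and Hessians, and add weight decay. Perturb each task gradient by an independent Gaussian vector with arbitrarily small positive definite covariance. The assumption then holds for all sufficiently small $\eta$, however many saddles and local minima the losses have.

Some randomness is necessary, since identical tasks make $\mathcal W_K$ a single point. The constant $1/5$ is used only in Lemma C.2; everywhere else $\beta<1$ suffices.

## B Appendix: Limitation

The limits are taken with $p$ fixed, and the rate is informative only when $K\log M\gg p$. Noise confined to a proper subspace, as in unperturbed few-shot gradients of a large model, is not covered. When $\Gamma\le0$ but $MJ_{1,S}>1$ somewhere, we rule out the rate $M^{-2K/p}$ but do not determine whether a slower rate is possible. We give no efficient algorithm for finding the best schedule.

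## C Appendix: Theoretical Analysis

We first prove the theorems from Lemmas C.1–C.4. The lemmas are proved afterwards, without using the theorems. Constants $C$ do not depend on $K,n,m,\ell$ or $a$.

Put $C_0=\bar q(B/\eta)^p$. Fix a task in the batch $S$ and condition on everything except its noise. This noise only translates $F_{k,S}$. So if $z$, $T$ and $\psi$ are determined by the conditioning, then conditionally

$$\mathbb P(F_{k,S}(z)\in T)\le C_0\operatorname{vol}T,\qquad \mathbb E\,\big|(F_{k,S})_*\psi(x)\big|\le C_0\|\psi\|_1\quad\text{for every }x. \tag{4}$$

Here $F_*\psi$ denotes the push-forward density. We write $\pi_m$ for the density of the uniform-sampling chain after $m\ge1$ steps from $\theta_0$.

When $\Gamma>0$ we use the following truncation, with $\gamma=\Gamma/2$ and $0<a\le1$. A *path* $(\sigma,z)$ with $\sigma\in\mathcal S^n$ has states $z_n=z$ and $z_{k-1}=F_{k,S_k}(z_k)$. Put

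$$\Lambda_j(\sigma,z)=\prod_{k=1}^jMJ_{k,S_k}(z_k).$$

Call the path *$\ell$-good* if $\Lambda_j\ge ae^{\gamma j}$ for $0\le j\le\ell$, and *good* if it is $n$-good. Goodness depends only on $z$ and the tasks used by $\sigma$. It does not depend on the noises in pool 1.

For $z\sim\pi$ and uniform $\sigma$, the path is a segment of the two-sided stationary chain. On this chain the ergodic theorem gives $j^{-1}\log\Lambda_j\to\Gamma$ almost surely. Therefore

$$\varepsilon(a):=\mathbb P(\exists j:\Lambda_j<ae^{\gamma j})\xrightarrow[a\to0]{}0,\qquad \delta_\ell:=\mathbb P(\exists j>\ell:\Lambda_j<e^{\gamma j})\xrightarrow[\ell\to\infty]{}0. \tag{5}$$

### C.1 The case $\Gamma\le0$

**[The martingale vanishes]** Suppose that $\mathbb P(f(\theta)>0)>0$ for some $\theta$. We show that $\Gamma>0$.

By (4), $\mathbb Ef(\theta)\le C_0\mathbb E\int f$. Also $\int f=\int f^{(1)}$, so ergodicity of the pools makes $\int f$ a constant $c\in(0,1]$.

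Given the pools, draw $z_1$ with density $f^{(1)}/c$, draw $S$ uniformly, and put $z_0=F_{1,S}(z_1)$. Then $z_0$ has conditional density $f/c$. Consequently $Y_0=f(z_0)$ and $Y_1=f^{(1)}(z_1)$ have the same law on $(0,\infty)$. The points $z_0$ and $z_1$ also have the same law, and $z_1$ is independent of pool 1. Their law is therefore stationary, so it is $\pi$.

The identity $f=L_1f^{(1)}$ gives

$$Y_0=\frac{Y_1}{MJ_{1,S}(z_1)}+\frac1M\sum_{S'\ne S}(F_{1,S'})_*f^{(1)}(z_0).$$

The last sum is positive with positive probability. Indeed, the noise of a task in $S'\setminus S$ translates the corresponding nonzero density, leaves $z_0$ unchanged, and has an everywhere positive density. Thus

$$\log Y_0-\log Y_1\ge-\log\big(MJ_{1,S}(z_1)\big),$$

with strict inequality with positive probability.

Clip both logarithms on the left to $[-t,t]$. The clipped difference has mean zero and is bounded below uniformly in $t$. Fatou's lemma now gives $0\ge\mathbb E[\log Y_0-\log Y_1]>-\Gamma$, as required.

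**[Theorem 5.2 in this case]** Fix $n$. By Lemma C.3, $\pi_{K-n}\to\pi$ uniformly. Since $P_n$ is bounded on $L^\infty$ and $f_n$ is continuous,

$$\mathbb E[X_K\mid\mathcal F_n]=M^K\int_{T_K}P_n\pi_{K-n}\longrightarrow\lambda_n:=\sum_if_n(\theta_i)\operatorname{vol}A_i .$$

Hence $\limsup_K\mathbb P(X_K\ge1)\le\mathbb E\min(1,\lambda_n)$, which tends to zero as $n\to\infty$. This proves Theorem 5.2 for $\Gamma\le0$. Taking $A_1$ to be an arbitrarily large ball proves Theorem 5.3(2).

### C.2 The case $\Gamma>0$ (Proof of Theorem 5.2)

Fix $m$ and write $K=n+m$. The $m$ earliest iterations use pools $n+1,\dots,K$ and produce points $z_\tau$, $\tau\in\mathcal S^m$. These points are independent of $\mathcal F_n$, and their joint law does not depend on $K$. Define

$$Z_n(z)=\#\{\sigma\in\mathcal S^n:F_\sigma(z)\in T_K\},\qquad I_n=\min(1,Z_n).$$

Then $X_K=\sum_\tau Z_n(z_\tau)$. Call $\tau$ a *hit* if $I_n(z_\tau)=1$, and let $X'_K$ be the number of hits.

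**[Removing multiplicities]** We claim that

$$d_m:=\limsup_{K}\mathbb E(X_K-X_K')\longrightarrow0\qquad(m\to\infty). \tag{6}$$

The expectation equals $M^m\mathbb E\int(Z_n-I_n)\pi_m$. By (4), $\mathbb EZ_n(z)\le CM^{-m}$ for every $z$. So replacing $\pi_m$ by $\pi$ costs at most $C\|\pi_m-\pi\|_1$.

Split $Z_n=Z^{\rm g}+Z^{\rm b}$ according to whether the path is good. Then

$$Z_n-I_n\le Z^{\rm b}+Z^{\rm g}(Z^{\rm g}-1).$$

Applying (4) in pool 1 gives $\mathbb E\int Z^{\rm b}\pi\le CM^{-m}\varepsilon(a)$.

For a fixed $\sigma$, at most $M^{n-j}$ schedules first differ from it in pool $j+1$. Lemma C.4 therefore gives, for every $z$,

$$\mathbb EZ^{\rm g}(Z^{\rm g}-1)\le\mathbb EZ_n\cdot\sum_{j\ge0}M^{n-j}\,\frac{C_0M^j}{ae^{\gamma j}}\operatorname{vol}T_K\le\frac{CM^{-2m}}a .$$

Thus $d_m\le C\big(\|\pi_m-\pi\|_1+\varepsilon(a)+M^{-m}/a\big)$. Letting $m\to\infty$ and then $a\to0$ proves (6).

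**[Factorizing joint hits]** Keep $m$ fixed and put $b=\lambda M^{-m}$. We write $o_P(1)$ for terms that tend to zero in probability as $K\to\infty$. For every probability density $\psi$, Lemma C.1 gives

$$\int Z_n\psi=M^n\int_{T_K}P_n\psi\longrightarrow b\quad\text{in }L^1(\mathbb P). \tag{7}$$

In particular, $\int I_n\psi\le b+o_P(1)$.

Let $\rho$ be a probability density on $(\mathbb R^p)^k$ with marginals $\rho_i$. We claim that

$$\Big|\int I_n^{\otimes k}\rho-b^k\Big|\le b^{k-1}\sum_{i=1}^k\Big(b-\int I_n\rho_i\Big)+o_P(1). \tag{8}$$

For a product density, this follows from the inequality $0\le b^k-\prod b_i\le b^{k-1}\sum(b-b_i)$, valid for $0\le b_i\le b$. It passes to finite mixtures of products, because the left side is convex in $\rho$ and the right side is affine. Such mixtures are $L^1$-dense among densities, and $0\le I_n\le1$. So (8) holds for every $\rho$.

Put $D_K=\lambda-\mathbb E[X_K'\mid\mathcal F_n]$. By (6), and by (7) with $\psi=\pi_m$, we have $\limsup_K\mathbb E|D_K|\le d_m$.

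Let $\mathcal C$ be any family of $k$-tuples from $\mathcal S^m$ for each of which the points $z_\tau$ have a joint density. The terms $b-\mathbb E[I_n(z_\tau)\mid\mathcal F_n]$ are each at least $-o_P(1)$, and they sum over $\tau$ to $D_K$. Summing (8) over $\mathcal C$ therefore yields

$$\Big|\mathbb E\big[\#\{\text{tuples in }\mathcal C\text{ consisting of hits}\}\mid\mathcal F_n\big]-\lambda^k\frac{|\mathcal C|}{M^{mk}}\Big|\le k\lambda^{k-1}|D_K|+o_P(1). \tag{9}$$

**[Identifying the law]** Call $(\tau_1,\dots,\tau_k)$ *generic* if the following holds for every $i\ne j$. There are three consecutive pools containing, in order, tasks whose sets of users among these $k$ schedules are exactly

$$\{i\},\qquad\{i,j\},\qquad\{j\}.$$

Every 1-tuple is generic. A generic tuple has distinct entries, and its subtuples are generic. For a uniformly random tuple, each such pattern occurs with a fixed positive probability, independently on disjoint triples of pools. So the fraction of generic $k$-tuples tends to one as $m\to\infty$.

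Let $U_k$ count the generic $k$-tuples of hits. Then $U_k^+=U_k(X_K'-k)$ counts the $(k+1)$-tuples of distinct hits whose first $k$ entries are generic. By Lemma C.2, (9) applies to both families.

Now let $m=m(K)\to\infty$ slowly enough that $n\to\infty$, that $\mathbb E(X_K-X_K')\to0$, and that for every $k\ge1$,

$$\mathbb E[U_k\mid\mathcal F_n]\to\lambda^k,\qquad\mathbb E[U_k^+\mid\mathcal F_n]\to\lambda^{k+1}\quad\text{in probability}. \tag{10}$$

A diagonal argument provides such a sequence. From any subsequence, extract a further one along which (10) holds almost surely for all $k$. Fix an outcome for which it holds, and work with the conditional laws given $\mathcal F_n$.

The nonnegative integer $U_k^+-U_{k+1}$ has mean tending to zero. Since $U_1=X'_K$, induction shows that $U_k$ equals the falling factorial $(X_K')_k$ with probability tending to one. Moreover, for $t>k$,

$$\mathbb E\big[U_k\mathbf 1\{X_K'>t\}\mid\mathcal F_n\big]\le\frac{\mathbb E[U_k^+\mid\mathcal F_n]}{t-k}.$$

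The conditional laws of $X_K'$ are tight. The last two facts and (10) show that every limit point has factorial moments $\lambda^k$, so it is Poisson with mean $\lambda$.

It follows that $\mathbb P(X_K=j\mid\mathcal F_n)\to e^{-\lambda}\lambda^j/j!$ in probability. This proves the theorem when $E$ depends on finitely many pools. Approximating $E$ by such events gives the general case. $\square$

### C.3 Proofs of Theorem 5.3 and Corollary 5.4

Part (2) was proved in Section C.1, and the formula for the mean in part (1) follows from Lemma C.1. By Theorem 5.2, $\operatorname{dist}(\theta,\mathcal W_K)\to0$ in probability on $\{f(\theta)>0\}$. Its lower limit is thus almost surely zero on that event.

**[Bounded preimages]** Put

$$r_n=|\theta_0|+\sum_{k>n}\kappa^{k-n-1}\max_iG_{k,i}.$$

Every point reachable from $\theta_0$ using pools $n+1,\dots,K$ has norm at most $r_n$. The sequence $(r_n)$ is finite, stationary and ergodic. So for some constant $r$, almost surely $r_n\le r$ infinitely often.

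For $K\ge n$, the set $\mathcal W_K$ lies in the compact set $\bigcup_{\sigma\in\mathcal S^n}F_\sigma(\{|z|\le r_n\})$. Hence, almost surely on the event $\liminf_K\operatorname{dist}(\theta,\mathcal W_K)=0$,

$$\text{for infinitely many }n\text{ there is }\sigma\in\mathcal S^n\text{ with }|F_\sigma^{-1}\theta|\le r. \tag{11}$$

**[Part (1)]** By Lemma C.1, the function $y\mapsto\mathbb E\min(1,f(y))$ is continuous and positive. So it is at least some $c>0$ on $\{|y|\le r\}$. Since $f=P_nf^{(n)}$, (11) implies that $\mathbb P(f(\theta)>0\mid\mathcal F_n)\ge c$ infinitely often. Lévy's zero–one law then gives $f(\theta)>0$.

**[Part (3)]** Here $\Gamma\le0$, so $f_n(\theta)\to0$. But (2) and (11) would give $f_n(\theta)\ge\min_{|y|\le r}\pi(y)>0$ infinitely often. So (11) has probability zero.

**[Part (4)]** Take $\lfloor N/N_0\rfloor$ disjoint subpools of size $N_0$ from every pool. They define independent reachable spaces, each contained in $\mathcal W_K$ and each above the threshold. By part (1), each stays away from $\theta$ with the same probability $c<1$. If $f(\theta)=0$, all of them must do so. $\square$

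**Proof of Corollary 5.4.** Let $A_i(t)=\{x:x^\top\nabla^2\mathcal L(\theta_i)x\le2t\}$, so that $\sum_if(\theta_i)\operatorname{vol}A_i(t)=\Xi t^{p/2}$. Fix $0<\epsilon<t$. For large $K$, Taylor's theorem places the set $\{\mathcal L-\mathcal L^*\le tM^{-2K/p}\}$ between the targets $T_K$ built from $A_i(t-\epsilon)$ and from $A_i(t+\epsilon)$. Applying Theorem 5.2 with $j=0$ and letting $\epsilon\to0$ gives (3). Theorem 5.3 gives the criterion for $\mathbb P(\Xi>0)>0$.

The parameter of an online scheduler before its last step is independent of pool 1. By (4) and a union bound over batches, for small $t$,

$$\mathbb P\big(\mathcal L(\Theta^{(K)})-\mathcal L^*\le t\big)\le CMt^{p/2}.$$

By (3), $\liminf_K\mathbb P(\Delta_K\le t/2)\ge\mathbb P(\Xi>0)$. Hence

$$\liminf_K\mathbb P(R(K)\ge t/2)\ge\mathbb P(\Xi>0)-CMt^{p/2},$$

which is positive for small $t$ when $\Gamma>0$. Since $R(K)\ge0$, the claim follows. $\square$

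### C.4 Forgetting and Joint Densities

**Lemma C.1.** *If $\Gamma>0$, then for every $\psi\in L^1(\mathbb R^p)$,*

$$\sup_x\mathbb E\Big|P_n\psi(x)-f(x)\int\psi\Big|\longrightarrow0 .$$

*Moreover, $\mathbb Ef(x)=\pi(x)$, and $x\mapsto f(x)$ is continuous into $L^1(\mathbb P)$.*

**Proof.** First suppose that $|\psi|\le C\pi$. Let

$$P_n^a\psi=M^{-n}\sum_\sigma(F_\sigma)_*\big(\psi\,\mathbf 1\{(\sigma,\cdot)\text{ is good}\}\big).$$

By (5), $\mathbb E\|P_n\psi-P_n^a\psi\|_1\le C\varepsilon(a)$.

Expand $\|P_n^a\psi\|_2^2$ as a sum over pairs $(\sigma,\tau)$. By a change of variables, the diagonal terms contribute at most $a^{-1}e^{-\gamma n}\|\psi\|_2^2$. Let $V_j$ be the contribution of the pairs that first differ in pool $j+1$.

Condition on the tasks used by $\sigma$. By Lemma C.4, the expected absolute density contributed by each such $\tau$ is at most $C_0a^{-1}M^je^{-\gamma j}\|\psi\|_1$. There are at most $M^{n-j}$ such $\tau$, so

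$$\mathbb E|V_j|\le C_0a^{-1}e^{-\gamma j}\|\psi\|_1^2. \tag{12}$$

If the paths of $\sigma$ are restricted by a condition on $z$ and the tasks that $\sigma$ uses, the same argument replaces one factor $\|\psi\|_1$ by the expected $|\psi|$-mass of those paths. For this bound, the paths of $\tau$ need only be $j$-good.

**[The stationary density]** Take $\psi=\pi$. Then $f_n$ is the sum of a term with expected squared $L^2$ norm at most $C/a$ and a term with expected $L^1$ norm at most $\varepsilon(a)$. Also $\mathbb Ef_n=\pi$. So $(f_n)$ is uniformly integrable and tight for $\mathbb P\otimes\operatorname{vol}$. It converges almost everywhere, and hence $\mathbb E\|f_n-f\|_1\to0$.

**[Functions of mean zero]** Suppose that $\int\psi=0$, and fix $\ell<n$. For $j<\ell$, define $V_j^\ell$ like $V_j$, but require only that both paths be $\ell$-good. Paths that are $\ell$-good but not good have expected $|\psi|$-mass at most $C\delta_\ell$. Applying the restricted form of (12) to each path in turn gives

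$$\mathbb E|V_j-V_j^\ell|\le Ca^{-1}e^{-\gamma j}\delta_\ell .$$

Being $\ell$-good depends only on $z_\ell$ and the batches in pools $1,\dots,\ell$. Therefore

$$\sum_{j<\ell}V_j^\ell=\mathcal B(\psi',\psi'),\qquad\psi'=L_{\ell+1}\cdots L_n\psi,$$

where the bilinear form $\mathcal B$ depends only on pools $1,\dots,\ell$.

The argument for (12) shows that $\mathbb E\mathcal B$ is bounded on $L^1\times L^1$. It is thus represented by a kernel $\Psi\in L^\infty(\mathbb R^{2p})$. By independence,

$$\mathbb E\sum_{j<\ell}V_j^\ell=\int\Psi\cdot\mathbb E[\psi'\otimes\psi'].$$

The function $\mathbb E[\psi'\otimes\psi']$ is obtained by running the pair chain of Lemma C.3 for $n-\ell$ steps from $\psi\otimes\psi$. Since $\psi\otimes\psi$ has total mass zero, this function tends to zero in $L^1$. Collecting terms,

$$\limsup_n\mathbb E\|P_n^a\psi\|_2^2\le Ca^{-1}(\delta_\ell+e^{-\gamma\ell}).$$

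As $\ell$ is arbitrary, the left side is zero. We also have $\mathbb E|P_n^a\psi|\le C\pi$. Applying Cauchy–Schwarz on large balls then gives $\mathbb E\|P_n^a\psi\|_1\to0$. Letting $a\to0$ gives $\mathbb E\|P_n\psi\|_1\to0$.

**[Assembling the results]** Writing $\psi=\pi\int\psi+(\psi-\pi\int\psi)$, we obtain $\mathbb E\|P_n\psi-f\int\psi\|_1\to0$ whenever $|\psi|\le C\pi$. Such functions are dense in $L^1$, and $P_n$ does not increase $L^1$ norms. So the convergence holds for all $\psi\in L^1$.

Applying (4) in pool 1 gives, for every $x$,

$$\mathbb E\Big|P_n\psi(x)-f(x)\int\psi\Big|\le C_0\,\mathbb E\Big\|P_{n-1}\psi-f\int\psi\Big\|_1 .$$

This proves the first claim. The other two follow by taking $\psi=\pi$, because each $f_n$ is continuous, is bounded by a constant, and has mean $\pi$. $\square$

**Lemma C.2.** *If $(\tau_1,\dots,\tau_k)$ is generic and $\tau_{k+1}$ differs from each of its entries, then $(z_{\tau_1},\dots,z_{\tau_{k+1}})$ has a joint density.*

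**Proof.** Renumber the $m$ pools involved as $1,\dots,m$, and condition on all the fields $v$. We show that the $C^1$ map from the noises to the $k+1$ endpoints has a surjective derivative everywhere. Preimages of null sets are then null, and the lemma follows.

Suppose that a nonzero covector $(c_1,\dots,c_{k+1})$ annihilates the range of this derivative. Propagate $c_i$ backward along the path of $\tau_i$ by

$$c_i^1=c_i,\qquad c_i^{s+1}=(D_i^s)^\top c_i^s,$$

where $D_i^s$ is the derivative of that path's update in pool $s$. We have $\|D_i^s-I\|\le\beta$, so $c_i^s\ne0$ whenever $c_i\ne0$. Differentiating with respect to the noise of a task in pool $s$ gives

$$\sum_{i:\ \tau_i\text{ uses the task}}c_i^s=0. \tag{13}$$

Thus no task has exactly one user with $c_i\ne0$. Since the schedules are distinct, at least three of the $c_i$ are nonzero. Choose two of them with indices $i,j\le k$, and write $*=k+1$.

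Let $s-1,s,s+1$ be the pools that genericity provides for $i$ and $j$. By (13), $\tau_*$ must use the designated tasks in pools $s-1$ and $s+1$, and

$$c_i^{s-1}=-c_*^{s-1},\qquad c_j^{s+1}=-c_*^{s+1}.$$

In particular $c_*^s\ne0$.

If two matrices $D,D'$ lie within $\beta$ of the identity, then $DD'^{-1}$ and $D^{-1}D'$ lie within $2\beta/(1-\beta)<1/2$ of it. Transporting the two equalities to pool $s$ therefore gives $|c_i^s+c_*^s|<|c_*^s|/2$ and $|c_j^s+c_*^s|<|c_*^s|/2$. Hence

$$|c_i^s+c_j^s+2c_*^s|<|c_*^s| .$$

On the other hand, (13) for the designated task in pool $s$ says that $c_i^s+c_j^s$ is either $0$ or $-c_*^s$. The left side above then equals $2|c_*^s|$ or $|c_*^s|$, a contradiction. $\square$

### C.5 Ancillary Lemmas

The *pair chain* updates two parameters using the same fresh pool and two independent uniform batches.

**Lemma C.3.** *The uniform-sampling chain and the pair chain each have a unique stationary law, to which they converge in total variation from every initial law. The density $\pi$ is continuous, positive and at most $C_0$. Also $\mathbb EL_1\pi(x)=\pi(x)$ for every $x$, and $\pi_m\to\pi$ uniformly.*

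**Proof.** We use Harris' theorem [20] in the following form. Suppose that a Markov kernel $\mathcal K$ satisfies $\mathcal KV\le\kappa V+C$ for some $V\ge0$ and $\kappa<1$. Suppose also that, on each sublevel set of $V$, the measures $\mathcal K(z,\cdot)$ dominate a common nonzero measure. Then there is a unique stationary law, and the chain converges to it in total variation from every point. By dominated convergence, it then converges from every initial law.

For the pair chain, Assumption 5.1(2) gives the drift condition with $V(z,z')=|z|+|z'|$. With probability $1-1/M$ the two batches differ, and then each contains a task that the other lacks. Condition on everything except the noises of these two tasks. The next state has a density that is positive and jointly continuous in the current and next states. Its infimum over any compact set is a positive random variable. Taking expectations gives the required domination. The single chain is handled in the same way, with one noise.

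The transition density $k(z,x)$ of the single chain is an average of rescaled translates of $q_v$. So it is positive, continuous in $x$, and at most $C_0$. The same holds for $\pi(x)=\int\pi(z)k(z,x)\,dz$. Integrating over one noise identifies this integral with $\mathbb EL_1\pi(x)$. Finally, $\|\pi_{m+1}-\pi\|_\infty\le C_0\|\pi_m-\pi\|_1\to0$. $\square$

**Lemma C.4.** *Suppose that $\sigma$ and $\tau$ agree in pools $1,\dots,j$ and differ in pool $j+1$. Conditionally on the tasks used by $\sigma$, for every $z$ and every Borel set $T$,*

$$\mathbb P\big(F_\tau(z)\in T,\ \Lambda_j(\tau,z)\ge ae^{\gamma j}\big)\le C_0a^{-1}M^je^{-\gamma j}\operatorname{vol}T .$$

**Proof.** Let $w\in\mathcal S^j$ be the common part of the two schedules. The event says that the state $z_j$ of the path $(\tau,z)$ lies in

$$\{y\in F_w^{-1}T:\ J_w(y)\ge aM^{-j}e^{\gamma j}\}.$$

By a change of variables, this set has volume at most $a^{-1}M^je^{-\gamma j}\operatorname{vol}T$. Pool $j+1$ contains a task used by $\tau$ and not by $\sigma$. Applying (4) to its noise completes the proof. $\square$
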